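# GR(1) Synthesis Needs Ω(mnN²/log N) Black-Box Steps, Even with Singleton Liveness Guarantees

Claude

*Autonomous unpublished manuscript*

*Abstract*— The standard symbolic algorithm solves a GR(1) game with $N$ states, $m$ liveness assumptions and $n$ liveness guarantees using $O(mnN^2)$ controllable-predecessor computations. We show that this is optimal up to a logarithmic factor among algorithms that access the transitions only through that operator. Here moves label transitions and are not counted as states. For $1\le m,n\le N/4$, every such algorithm needs $\Omega(mnN^2/\log N)$ computations, even with randomization and unlimited memory. The bound holds when every guarantee is a single state. Hence the decomposition of Dathathri and Murray for singleton guarantees is nearly optimal in this model, although the alternation it removes saves at most a logarithmic factor in the worst case. We also determine the cost at every level of the generalized reactivity hierarchy. For fixed $k$ and $m,n\le N/(4k)$, GR($k$) games cost $(mn)^kN^2$ computations, up to polylogarithmic factors in both directions.

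## I. INTRODUCTION

A robot that works alongside other agents usually has several recurring tasks, and it can complete them only if those agents cooperate from time to time. *Generalized Reactivity(1)*, or GR(1), expresses such requirements as an implication from $m$ liveness assumptions to $n$ liveness guarantees. Its appeal comes from a symbolic synthesis algorithm [3], whose basic step computes the states from which the system can force the next state into a given set. With the memoization of [4], the algorithm takes $O(mnN^2)$ such steps on $N$ states.

Dathathri and Murray [7] sought to reduce this cost by decomposition. When each guarantee is a single state, as in a rendezvous task, they split the game into $n+1$ independent reachability games under the same assumptions. This lowers the alternation depth from three to two, and their experiments show a speedup. However, each of the smaller games still has the bound $O(mN^2)$, so the total is again $O(mnN^2)$. This leaves open what makes synthesis expensive. Could work be shared among the guarantees or among the assumptions? How much does alternation depth matter?

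Earlier lower bounds do not answer these questions. In [5], conditional bounds on running time are proved for generalized Büchi games, and it is noted that they are not tight for GR(1). In [6], linear bounds on symbolic operations are proved for problems on graphs. The closest work is that of Parys [15], who shows that a deterministic algorithm needs $\Omega(N^2/\log N)$ evaluations of a black-box monotone function to compute two alternating fixpoints. His bound has no counterpart of $m$ or $n$. We borrow from it the idea that each outer iteration uncovers one item at a hidden position.

For deeper alternation, [16] and [9] give symbolic algorithms in which the exponent of $N$ grows with the depth. In [1], the recursive quasi-polynomial algorithms for parity games [12], [10] are adapted to black-box fixpoints, with a lower bound for that family of algorithms. Universal trees are applied to Streett and Emerson–Lei games in [8], and polynomially many queries are shown to suffice for nested fixpoints of any depth in [2].

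The main contribution of this paper is an unconditional lower bound that matches the GR(1) algorithm in all three parameters at once, up to a factor $\log N$. It applies to every algorithm that learns about the transitions only through controllable predecessors. We extend it to conjunctions of $k$ implications, and give an algorithm that nearly attains it for each fixed $k$. Table I lists the bounds.

| Winning condition | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| GR(1), singleton guarantees | $\Omega(mnN^2/\log N)$ | $O(mnN^2)$ [3], [7] |
| GR(1) | $\Omega(mnN^2/\log N)$ | $O(mnN^2)$ [3] |
| GR($k$), $k$ fixed | $\Omega((mn)^kN^2/\log N)$ | $O((mn)^kN^2\log^{2k-1}N)$ |

TABLE I: Controllable-predecessor queries, for $1\le m,n\le N/(4k)$. Entries without a citation are proved here.

## II. PRELIMINARIES

### A. Game Structures

A *game structure* $G$ has a set $\Sigma$ of $N$ states and a nonempty set of *actions* at each state. We identify an action with its nonempty set of possible successors. In each step the system chooses an action $\alpha\subseteq\Sigma$, and the environment chooses the next state from $\alpha$. These are the nondeterministic transition systems used in temporal logic control [18]. The *controllable predecessor* of $M\subseteq\Sigma$ is

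$$\mathrm{CPre}(M)=\{s\in\Sigma : \text{some action at } s \text{ is contained in } M\}. \tag{1}$$

The environment can force the next state into $M$ exactly from the states of $\Sigma\setminus\mathrm{CPre}(\Sigma\setminus M)$.

### B. Generalized Reactivity

For $A\subseteq\Sigma$, a play satisfies $\square\Diamond A$ if it visits $A$ infinitely often. A *GR($k$) condition* has the form

$$\varphi=\bigwedge_{t=1}^{k}\Big(\bigwedge_{i=1}^{m}\square\Diamond A_{t,i}\to\bigwedge_{j=1}^{n}\square\Diamond B_{t,j}\Big). \tag{2}$$

The sets $A_{t,i}$ are the *assumptions* and the sets $B_{t,j}$ are the *guarantees*. As in [7], a *reachability game* has a condition $\bigwedge_i\square\Diamond A_i\to\Diamond B$. We use the standard fact that finite turn-based games with $\omega$-regular conditions are determined [19].

*Problem 1:* Given $\Sigma$, an initial state $s_0$, the sets in (2) and an oracle for $\mathrm{CPre}$, decide whether the system has a winning strategy from $s_0$.

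An algorithm may query any subset of $\Sigma$ and receives the whole set (1). All other computation and storage are free. A randomized algorithm must be correct with probability at least $2/3$ on every game. Its cost is its expected number of queries on the worst game.

## III. HARD GAMES WITH SINGLETON LIVENESS GUARANTEES

Let $N$ be large, let $1\le m,n\le N/(4k)$, and put

$$b=\lceil 12\ln N\rceil,\qquad S=\lfloor N/(36b)\rfloor .$$

We first hide one bit in a reachability game. We then place many such games on the same states.

### A. Reachability Games

A *cell* is a set of three states, labeled $0,1,2$. We use the following pairwise disjoint cells:

- $4Sb$ *chain cells*, numbered from left to right;
- for each *stage* $r\in\{1,\dots,S\}$, a list of $b$ *tag cells* and a list of $b$ *key cells*.

These cells contain $18Sb\le N/2$ states. A word $x\in\{0,1,2\}^b$ *spelled* on a list of $b$ cells is the set containing, for each $h$, the state labeled $x_h$ in the $h$-th cell.

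Fix words $z_1,\dots,z_m\in\{0,1,2\}^b$ such that any three with distinct indices show all three symbols at some position. This is a perfect hash code [11]. Random words have the property with positive probability, because $m^3(7/9)^b<1$.

Let $F_i$ consist of all key states and all tag states, except the states that spell $z_i$ on the tag cells of each stage. Thus $F_i$ contains two states of each tag cell and no chain state. It will be part of the $i$-th assumption.

A *secret* is a sequence $(a_r,\pi_r,x_r,y_r)_{r=1}^{S}$, drawn one stage at a time. Given the earlier stages, the four entries of stage $r$ are independent and distributed as follows:

- $a_r$ is uniform in $\{1,\dots,m\}$;
- $x_r$ and $y_r$ are uniform in $\{0,1,2\}^b$;
- $\pi_r$ is uniform among the positions for which the *window* of chain cells $\pi_r,\dots,\pi_r+b-1$ exists and is disjoint from all earlier windows.

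Each earlier window excludes at most $2b-1$ positions, so at least $2Sb$ positions are available. The secret determines the sets

$$\begin{aligned}
D_r&=(z_{a_r}\text{ spelled on the tag cells of stage }r)\ \cup\ (x_r\text{ spelled on window }r),\\
K_r&=y_r\text{ spelled on the key cells of stage }r,\\
P_r&=\textstyle\bigcup_{h\le r}(D_h\cup K_h),\qquad P_0=\emptyset .
\end{aligned}$$

Note that $D_r\cap F_{a_r}=\emptyset$, and that $P_S$ contains at most one state of any cell.

The *public actions* do not depend on the secret:

- Every tag cell and every key cell is an action at every state.
- Chain cell $c$ is an action at every state except those in chain cells $1,\dots,c$.

The *hidden actions* depend on the secret, a bit $\beta$, and a set $H$ of states outside the cells:

$$\begin{aligned}
\alpha_r&=H\cup P_{r-1}\cup D_r &&\text{is an action at each state of } D_r\cup K_r\quad(1\le r\le S),\\
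\alpha_{S+1}&=H\cup P_S &&\text{is an action at every state if }\beta=1 .
\end{aligned} \tag{3}$$

For intuition, let $H=\{g\}$ be a single goal. By playing hidden actions inside $P_S$, the system either reaches $g$ or confines the play to some $D_r$, where assumption $a_r$ fails. The bit $\beta$ decides whether the system can get into $H\cup P_S$ at all.

### B. Generalized Reactivity Games

Add *marker* states in $2k-1$ *families*: a family $\{g_{t,1},\dots,g_{t,n}\}$ for each $t\le k$, and a family $\{w_{t,1},\dots,w_{t,m}\}$ for each $t<k$. The *level* of a marker is $t$. There are fewer than $N/2$ markers. Fill $\Sigma$ up to size $N$ with spare states, and let $s_0$ be one of them. Every pair of distinct markers from one family is a further public action at every state.

An *index* is a tuple $u=(j_1,i_1,\dots,j_{k-1},i_{k-1},j_k)$ with $1\le j_t\le n$ and $1\le i_t\le m$. It selects one marker from each family:

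$$H_u=\{g_{t,j_t}:t\le k\}\cup\{w_{t,i_t}:t<k\}.$$

Each index receives a bit $\beta_u$ and an independent secret, all on the same cells. It contributes the hidden actions (3) with $H=H_u$. We write $\alpha^u_r$, $D^u_r$, $K^u_r$, $P^u_r$ for its sets. The liveness sets are

$$\begin{aligned}
A_{t,i}&=\{g_{t,1},\dots,g_{t,n}\}\cup\{w_{t,i'}:i'\ne i\}\qquad(t<k),\\
A_{k,i}&=\{g_{k,1},\dots,g_{k,n}\}\cup F_i,\\
B_{t,j}&=\{g_{t,j}\}\cup\{\text{all markers of level less than }t\}.
\end{aligned} \tag{4}$$

They depend on neither the secrets nor the bits. Call the resulting game $G(\beta)$.

For $k=1$, an index is simply a number $j\le n$, and $H_j=B_{1,j}=\{g_{1,j}\}$. All guarantees are then singletons, and each state has $O(N^2)$ actions.

## IV. SOLVING GR(k) GAMES WITH FEW QUERIES

For the upper bound we run the bounded-precision recursion of [12], [10], [1] on a Zielonka-style tree [19] for condition (2). Each node $x$ carries a set $\Sigma_x\subseteq\Sigma$. Each nonterminal node also has an owner and a set $I$ of pending implications.

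- The root belongs to the system and has $\Sigma_x=\Sigma$ and $I=\{1,\dots,k\}$.
- A system node with $I\neq\emptyset$ has an environment child for each $t\in I$ and $j\le n$. This child carries $\Sigma_x\setminus B_{t,j}$ and the same $I$.
- An environment node $x$ created for $(t,j)$ has a system child for each $i\le m$. This child carries $\Sigma_x\setminus A_{t,i}$ and $I\setminus\{t\}$.
- A system node with $I=\emptyset$ has one terminal child, which carries $\emptyset$.

There are $k!\,(mn)^k$ terminals. By construction, every nonterminal $x$ has the following property.

(T) If the set of states that a play visits infinitely often lies in $\Sigma_x$, but in $\Sigma_y$ for no child $y$, then the owner of $x$ wins the play.

Let $\rho(0)$ be the empty sequence. For $q\ge1$, let $\rho(q)$ be the concatenation $\rho(\lfloor q/2\rfloor),\,q,\,\rho(\lfloor q/2\rfloor)$.

The procedure below takes sets $U\subseteq V$ with $V\setminus U\subseteq\Sigma_x$. It treats $U$ as won and the complement of $V$ as lost. The integers $p$ and $q$ bound the sizes of the winning sets it must detect for the two players.

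```
Solve(x, U, V, p, q):
  if x is terminal: return U
  if x belongs to the system:
    for each r in ρ(q), for each child y of x:
      O := (V \ U) \ Σ_y ;   Z := CPre(V)
      V := Solve(y, U ∪ (O ∩ Z), V \ (O \ Z), p, r)
    return V
  if x belongs to the environment:
    for each r in ρ(p), for each child y of x:
      O := (V \ U) \ Σ_y ;   Z := CPre(U)
      U := Solve(y, U ∪ (O ∩ Z), V \ (O \ Z), r, q)
    return U
```

## V. DISCUSSION

Consider the construction for $k=1$. A query that contains two goals returns all of $\Sigma$, so a useful query concerns one of the $n$ guarantees. A query that contains three code words on the tag cells of a stage also returns $\Sigma$, so it tests at most two of the $m$ assumptions there. A query that contains a whole chain cell hides everything to the right of that cell, and to the left it must guess symbols. It therefore effectively tests only a constant number of the $\Theta(N)$ window positions. Finally, the keys force the $\Theta(N/\log N)$ stages to be discovered in order. These four factors multiply.

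The order of moves does not affect the bounds. Suppose that the environment first offers a set meeting every action, and the system then picks a state from that set. This game has the same operator (1), and so the same fixpoint characterization of the winning set. The bounds also hold if ordinary graph predecessors and successors are available. Adding the action $\Sigma$ at every state changes neither the winner nor (1), and makes those operations uninformative.

It does matter that moves label transitions and are not counted in $N$. In the notation of [3], [7], the last input and output are stored in the state. The transition relation can then be read off with a number of queries linear in the enlarged state space, so no superlinear query bound holds in that parameter. Our results also give no bound on the running time of a solver that inspects the representation of the transitions.

## VI. RESULTS

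Define the Boolean function

$$\Psi(\beta)=\bigwedge_{j_1}\bigvee_{i_1}\cdots\bigwedge_{j_{k-1}}\bigvee_{i_{k-1}}\bigwedge_{j_k}\beta_u . \tag{5}$$

It has $n(mn)^{k-1}$ variables and $2k-1$ levels. For $k=1$ it is the conjunction of $n$ bits.

*Claim 2:* For every choice of secrets, the system wins $G(\beta)$ from $s_0$ if and only if $\Psi(\beta)=1$.

The proof is in Appendix I.

*Lemma 3:* Suppose an algorithm decides all the games $G(\beta)$ with cost at most $Q$. Then $\Psi$ can be computed with error at most $1/3$ while reading, on every input, at most $48Q/(mS^2b)$ bits in expectation.

The proof is in Appendix II.

*Lemma 4:* Consider an AND–OR tree with $d$ levels, equal fan-in within each level, and $\ell$ distinct variables at its leaves. Every algorithm that evaluates it with error at most $1/3$ reads at least $\ell/(3\cdot4^d)$ variables in expectation on some input.

Bounds of this kind are known; see [17], [13], [14]. Appendix III contains a short proof of the form we need.

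*Theorem 5:* There are absolute constants $c>0$ and $N_0$ such that, for all $N\ge N_0$, $k\ge1$ and $1\le m,n\le N/(4k)$, every randomized algorithm for Problem 1 has cost at least

$$c\,16^{-k}\,(mn)^k\,\frac{N^2}{\log N}.$$

For $k=1$, this holds even for games in which every guarantee is a singleton.

*Proof:* Lemmas 3 and 4 give

$$\frac{48Q}{mS^2b}\ge\frac{n(mn)^{k-1}}{3\cdot4^{2k-1}},\qquad\text{that is,}\qquad Q\ge\frac{(mn)^kS^2b}{36\cdot16^k}.$$

For large $N$ we have $S\ge N/(72b)$, and $b=O(\log N)$. For $k=1$, the guarantees in (4) are singletons. ∎

*Theorem 6:* The call $\mathrm{Solve}(\mathrm{root},\emptyset,\Sigma,N,N)$ returns the winning set of any GR($k$) game. The number of queries it makes is at most

$$4(2k+1)\,k!\,(mn)^kN^2(1+\log_2N)^{2k-1}.$$

The proof is in Appendix IV.

By Theorem 5, solving the $n+1$ games of [7] separately, with $O(mN^2)$ queries each, is within a factor $O(\log N)$ of the best possible joint treatment. On $n+1$ processors, its $O(mN^2)$ rounds of queries are optimal within the same factor.

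With even one liveness assumption, singleton guarantees are thus almost the worst case. Without assumptions the situation is different.

*Corollary 7:* For conditions $\bigwedge_{j\le n}\square\Diamond B_j$ with $n\le N/4$, singleton guarantees can be decided with $O(nN)$ queries, whereas arbitrary guarantees need $\Omega(nN^2/\log N)$.

*Proof:* Let $B_j=\{g_j\}$, and let $R_j$ be the set from which the system can force a visit to $g_j$. Each $R_j$ takes at most $N$ queries to compute. As in [7], the system wins exactly when $s_0\in R_1$ and $g_j\in\mathrm{CPre}(R_{j+1})$ for all $j$, with indices taken cyclically.

For the lower bound, take the construction with $k=1$, one index and $n$ assumptions, and set $H=\emptyset$ in (3). No marker is ever visited. The proof of Claim 2 shows that the environment can force $\bigwedge_i\square\Diamond F_i$ exactly when $\beta=0$. The proof of Lemma 3 is unchanged, so deciding this costs $\Omega(nN^2/\log N)$.

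Now form a structure whose actions at $s$ are the sets that meet every original action at $s$. Its operator is $\mathrm{CPre}^*(M)=\Sigma\setminus\mathrm{CPre}(\Sigma\setminus M)$, and each query to it takes one original query. Its winning set for the guarantees $F_i$ is

$$\nu Z.\bigcap_i\mu Y.\big((F_i\cap\mathrm{CPre}^*(Z))\cup\mathrm{CPre}^*(Y)\big).$$

This is also the environment's winning set in the original game. ∎

## VII. CONCLUSION

In the black-box model, and in the stated range of $m$ and $n$, the cost of GR(1) synthesis is $mnN^2$ up to a logarithmic factor. This cost is already reached with singleton guarantees. For each fixed $k$, the exponent of $N$ remains two, while every further implication multiplies the cost by $mn$, up to logarithmic factors. A polynomial improvement in the worst case must therefore use more information about the transitions than their controllable predecessors.

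Two questions remain open. One is the exact logarithmic factor, which is unknown even for $m=n=1$. The other is the dependence on $k$ when $k$ grows with $N$.

## APPENDIX I
## PROOF OF CLAIM 2

*Proof:* *a) Suppose $\Psi(\beta)=1$.* There are functions $i_t=i_t(j_1,\dots,j_t)$ such that the resulting index has $\beta_u=1$ for all $j_1,\dots,j_k$. The system keeps counters $j_1,\dots,j_k$, which determine its current index $u$. It advances $j_t$ cyclically whenever the play arrives at $g_{t,j_t}$. It plays $\alpha^u_r$ at states of $D^u_r\cup K^u_r$, and $\alpha^u_{S+1}$ elsewhere. Every marker that the play reaches belongs to the current $H_u$.

Suppose markers are visited infinitely often, and let $t$ be the least level for which this happens. We check each implication of (2).

- Implications before $t$ hold, because their assumptions consist of markers of level less than $t$.
- Implications after $t$ hold, because their guarantees contain all markers of level $t$.
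- If the markers $g_{t,\cdot}$ are visited infinitely often, then $j_t$ keeps cycling, and all guarantees of implication $t$ hold.
- Otherwise $t<k$, and $j_1,\dots,j_t$ and $i_t$ become constant. Eventually the only marker of level $t$ that is visited is $w_{t,i_t}$. Assumption $A_{t,i_t}$ fails, so implication $t$ holds.

Suppose instead that markers are visited finitely often. Then the implications before $k$ hold, $u$ becomes constant, and the play eventually stays in $P^u_S$. From a state of $D^u_r\cup K^u_r$ it moves into $P^u_{r-1}\cup D^u_r$. Hence it eventually stays in a single $D^u_r$. This set is disjoint from $A_{k,a_r}$, so implication $k$ holds too.

*b) Suppose $\Psi(\beta)=0$.* There are functions $j_t=j_t(i_1,\dots,i_{t-1})$ such that the resulting index has $\beta_u=0$ for all $i_1,\dots,i_{k-1}$. The environment stores $i_1,\dots,i_{k-1}$, which determine its current index $u$, and a counter $e\in\{1,\dots,m\}$. It maintains the invariant that the current state is outside $P^u_S$. Under this invariant, no hidden action of $u$ is available. It answers the other actions as follows.

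- A marker pair, or a hidden action of another index, contains a marker outside $H_u$. The environment moves to such a marker. If it is $w_{t,i}$, the environment sets $i_t:=i$.
- In a chain cell, it chooses a state outside $P^u_S$.
- In a tag or key cell, it chooses a state of $F_e\setminus P^u_S$ and advances $e$ cyclically. Such a state exists, since $F_e$ contains at least two states of the cell and $P^u_S$ at most one.

The index changes only on arrival at a marker, so the invariant is preserved.

Suppose $t$ is the least level whose markers are visited infinitely often. Then $i_1,\dots,i_{t-1}$ and $j_t$ become constant. Since $g_{t,j_t}\in H_u$, the guarantee $B_{t,j_t}$ is visited finitely often. If some $g_{t,j}$ is visited infinitely often, all assumptions of implication $t$ hold. Otherwise the markers $w_{t,\cdot}$ are visited infinitely often. Consecutive ones are distinct, so at least two recur, and every $A_{t,i}$ contains one of these two. In both cases implication $t$ fails.

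If markers are visited finitely often, the system eventually plays only cells. Consecutive chain cells have decreasing positions, so it plays tag or key cells infinitely often. All assumptions $A_{k,i}$ then hold. The guarantees $B_{k,j}$ consist of markers, so implication $k$ fails. ∎

## APPENDIX II
## PROOF OF LEMMA 3

*Proof:* Given access to $\beta$, draw the secrets at random and simulate the algorithm on $G(\beta)$. By Claim 2, its answer equals $\Psi(\beta)$ with probability at least $2/3$. We show how to answer its queries while reading few bits.

*a) Answering a query:* Call $M$ *regular* if it contains no marker pair, no whole tag cell and no whole key cell. If $M$ is not regular, then $\mathrm{CPre}(M)=\Sigma$.

If $M$ is regular, at most one index $u$ has $H_u\subseteq M$. Only hidden actions of that index can be contained in $M$. If there is no such index, the public actions determine the answer. Otherwise fix this $u$ and omit it from the notation.

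Let $c(M)$ be the position of the first chain cell contained in $M$, or $\infty$ if there is none. Say that $M$ *opens* stage $r$ if

$$K_r\subseteq M,\qquad\text{or}\qquad D_r\subseteq M\ \text{ and }\ \pi_r\le c(M). \tag{6}$$

The simulation *tests* the first unopened stage of $u$ against (6). On success, it reveals that stage of the secret, records it as open and tests the next stage. It stops at the first failed test, or when all $S$ stages are open. It reads $\beta_u$ when the last stage opens.

The revealed data determine $\mathrm{CPre}(M)$. This is clear if all stages are open, so suppose the test of stage $r$ fails.

- The hidden actions of earlier stages are known.
- All later hidden actions, including $\alpha_{S+1}$, contain $K_r$. They are therefore not contained in $M$.
- If $\alpha_r\subseteq M$, then $D_r\subseteq M$, so $c(M)<\pi_r$. Chain cell $c(M)$ is then a public action at every state of $D_r\cup K_r$, and $\alpha_r$ adds nothing to the answer.

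*b) One test:* Fix a regular $M$ and the stages before $r$. We bound the probability of (6) when stage $r$ is drawn.

The set $M$ misses a state in each key cell, so $\Pr[K_r\subseteq M]\le(2/3)^b$. By the choice of the code, $M$ contains at most two of the words $z_i$ on the tag cells of stage $r$. It therefore contains the tag part of $D_r$ with probability at most $2/m$.

Given $\pi_r\le c(M)$, the first $\min\{b,\,c(M)-\pi_r\}$ cells of the window are not contained in $M$. So $M$ contains the window part of $D_r$ with probability at most $(2/3)^{\min\{b,\,c(M)-\pi_r\}}$. Each value of $\pi_r$ has probability at most $1/(2Sb)$. Hence (6) has probability at most

$$\Big(\frac23\Big)^b+\frac2m\Big[\frac1{2Sb}\sum_{h\ge0}\Big(\frac23\Big)^h+\Big(\frac23\Big)^b\Big]\le\frac{6}{mSb}=:\varepsilon . \tag{7}$$

Here we used $(2/3)^b\le N^{-2}\le1/(mSb)$. For large $N$ we have $\varepsilon\le1/4$.

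*c) Counting openings:* Condition on the algorithm's coins and on everything revealed before some test. Suppose the stage being tested has already failed $f$ tests.

Secrets of different indices are independent, and no later stage of this index has been examined. So this stage has its original distribution given the earlier stages, conditioned only on failing $f$ specified tests. By (7), the present test succeeds with probability at most $\varepsilon/(1-f\varepsilon)\le2\varepsilon$, provided that $f\le1/(2\varepsilon)$.

Let $X$ be the total number of stages opened, over all indices. Each query causes at most one failed test. The expected number of failed tests is therefore at most $Q$, and the expected number of all tests is at most $Q+\mathbb E X$.

It follows that at most $2\varepsilon Q$ stages, in expectation, open after more than $1/(2\varepsilon)$ failures. The expected number of the other openings is at most $2\varepsilon(Q+\mathbb EX)$. Thus

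$$\mathbb EX\le4\varepsilon Q+2\varepsilon\,\mathbb EX,$$

and so $\mathbb EX\le8\varepsilon Q$. Every bit that is read requires $S$ openings of its own. The expected number of bits read is at most $8\varepsilon Q/S=48Q/(mS^2b)$. ∎

## APPENDIX III
## PROOF OF LEMMA 4

*Proof:* We construct distributions $\mu_0$ on false inputs and $\mu_1$ on true inputs. For an algorithm, let $R$ be its number of reads. Let $\Delta$ be the absolute difference between its acceptance probabilities under $\mu_0$ and $\mu_1$. We show by induction on $d$ that every randomized algorithm satisfies

$$\Delta\le\frac{4^d}{\ell}\,\mathbb E_{\mu_v}R\qquad\text{for both }v=0,1. \tag{8}$$

The lemma follows, since error at most $1/3$ implies $\Delta\ge1/3$.

For a single variable, (8) is immediate. Suppose the root is an AND of $h$ subtrees, each satisfying (8) with coefficient $\gamma$. The case of OR is symmetric. Under $\mu_1$, draw all subtrees independently from their true distribution. Under $\mu_0$, draw one uniformly chosen subtree from its false distribution instead.

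Apply the induction hypothesis to each subtree, simulating the others from their true distributions, and average the resulting bounds. With $\delta=\gamma/h$, every algorithm satisfies

$$\Delta\le\delta\,\mathbb E_{\mu_1}R. \tag{9}$$

To obtain a bound in terms of $\mu_0$, put $\theta=\lfloor1/(2\delta)\rfloor$ and $R'=\min\{R,\theta\}$. For $0\le t<\theta$, consider the algorithm that stops after at most $t$ reads and accepts if the original algorithm would read again. By (9),

$$\Pr\nolimits_{\mu_1}[R>t]\le\Pr\nolimits_{\mu_0}[R>t]+\delta\,\mathbb E_{\mu_1}R'.$$

Summing over $t$ and using $\theta\delta\le1/2$ gives $\mathbb E_{\mu_1}R'\le2\,\mathbb E_{\mu_0}R$.

By negating the output if necessary, assume that acceptance is at least as likely under $\mu_0$ as under $\mu_1$. Apply (9) to the truncated algorithm that rejects instead of making read number $\theta+1$. This gives

$$\Delta\le\delta\,\mathbb E_{\mu_1}R'+\Pr\nolimits_{\mu_0}[R>\theta]\le2\delta\,\mathbb E_{\mu_0}R+\frac{\mathbb E_{\mu_0}R}{\theta+1}\le4\delta\,\mathbb E_{\mu_0}R.$$

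So (8) holds with coefficient $4\gamma/h$, as required. ∎

## APPENDIX IV
## PROOF OF THEOREM 6

*Proof:* A set $D$ disjoint from $U$ is a *system dominion relative to $U$* if, from each of its states, the system can force the play either to stay in $D$ until it enters $U$, or to stay in $D$ forever and satisfy $\varphi$. Similarly, $E\subseteq V$ is an *environment dominion relative to $V$* if, from each of its states, the environment can force the play either to stay in $E$ until it leaves $V$, or to stay in $E$ forever and violate $\varphi$.

We prove by induction on the tree that $W=\mathrm{Solve}(x,U,V,p,q)$ satisfies $U\subseteq W\subseteq V$ and has two properties:

1. $W$ contains every system dominion $D\subseteq V\setminus U$ relative to $U$ with $|D|\le p$.
2. $W$ is disjoint from every environment dominion $E\subseteq V\setminus U$ relative to $V$ with $|E|\le q$.

At the root, the two winning regions are dominions and partition $\Sigma$, so this proves correctness.

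The inclusions follow directly from the procedure. At a terminal, $U=V$ and there is nothing more to prove. We treat a system node. The argument for an environment node is obtained by exchanging the players and complementing the sets $U$, $V$ and $W$.

*a) System dominions survive:* Suppose $D\subseteq V$ before a recursive call. Then $U\cup D\subseteq V$, so $D\subseteq Z$. The states of $D\cap O$ are therefore declared won in the call. The set $D\setminus O$ is a dominion relative to the enlarged won set. By induction, the returned set contains $D$.

*b) Decomposing an environment dominion:* Let $V_0$ be the initial value of $V$. We partition $E$ into nonempty pieces $E_1,\dots,E_h$, and write $V_a=V_0\setminus(E_1\cup\dots\cup E_a)$. For each piece there will be a child $y_a$ such that one of the following holds:

- (i) $E_a$ is disjoint from both $\Sigma_{y_a}$ and $\mathrm{CPre}(V_{a-1})$;
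- (ii) $E_a\subseteq\Sigma_{y_a}$, and $E_a$ is an environment dominion relative to $V_{a-1}$.

After $a-1$ pieces have been removed, the remainder $E'$ is an environment dominion relative to $V_{a-1}$. Suppose it is nonempty and contains no further piece.

Since there is no piece of type (i), we have $E'\setminus\Sigma_y\subseteq\mathrm{CPre}(V_{a-1})$ for every child $y$. Since there is no piece of type (ii), determinacy gives the system a strategy on $E'\cap\Sigma_y$ under which every play either exits that set into $V_{a-1}$, or stays in it and satisfies $\varphi$. Indeed, a nonempty winning region for the environment in this game would be a piece of type (ii).

Let the system go through the children cyclically. For the current child $y$, it uses the above strategy while the play is in $E'\cap\Sigma_y$. At a state of $E'\setminus\Sigma_y$, it forces the next state into $V_{a-1}$ and passes to the next child.

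Under this strategy, a play that leaves $E'$ does so into $V_{a-1}$. A play that stays in $E'$ and eventually keeps one child satisfies $\varphi$. A play that stays in $E'$ and changes child infinitely often satisfies $\varphi$ by (T). This contradicts the fact that $E'$ is an environment dominion. Hence the partition exists.

*c) Environment dominions are removed:* Every sequence of positive integers with sum at most $q$ is bounded term by term by a subsequence of $\rho(q)$. To see this, match the middle entry of $\rho(q)$ to the first term, if any, at which the partial sum exceeds $q/2$, and use induction on both sides.

Choose such a subsequence with $r_a\ge|E_a|$ for all $a$. We show that $V\subseteq V_a$ after the pass for $r_a$. The set $V$ only shrinks, so by induction on $a$ we have $V\subseteq V_{a-1}$ when this pass treats the child $y_a$.

In case (i), $E_a\cap V\subseteq O\setminus Z$, so these states are removed. In case (ii), $E_a\cap V$ is disjoint from $O$. It is an environment dominion of size at most $r_a$ in the recursive call, which removes it. In the end $W\subseteq V_h$, so $W\cap E=\emptyset$.

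*d) Counting queries:* Put $\Lambda=1+\log_2N$. For $1\le q\le N$, the sequence $\rho(q)$ has at most $2q$ entries, and their sum is at most $q\Lambda$. Define

$$f_0(q)=1,\qquad f_h(q)=\sum_{r\text{ in }\rho(q)}f_{h-1}(r).$$

Then $f_h(q)\le2q\Lambda^{h-1}$ for $h\ge1$.

A path from the root to a terminal has $k+1$ system nodes, which change only $q$, and $k$ environment nodes, which change only $p$. Each terminal is therefore called

$$f_{k+1}(N)\,f_k(N)\le4N^2\Lambda^{2k-1}$$

times. Every nonterminal call makes at least one further call. So each of the $2k+1$ depths below the root has at most as many calls as the terminal depth. There is one query for each of these calls, and there are $k!\,(mn)^k$ terminals. This gives the stated bound. ∎
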